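# On the limits of gradient-norm PAC-Bayesian bounds: a converse to Herbst's argument

Claude

*Autonomous unpublished manuscript*

## Abstract

A log-Sobolev inequality for the inputs yields PAC-Bayesian bounds for unbounded losses. Their complexity term integrates, over a parameter $\alpha$, the squared gradient-norm of the loss under the data distribution reweighted by $e^{-\alpha\ell}$. We determine how far such bounds can be improved. For product distributions we characterize exactly the weightings of $\alpha$ that give a valid bound. For arbitrary distributions we prove that any such bound implies a log-Sobolev inequality, so the suggested extension to all log-concave inputs is false. Finally, for Gaussian inputs and average loss at most $b$, we show that replacing the integral by $\alpha=0$ and $J\ge1$ further values costs a factor of order exactly $(b/\log b)^{1/(2^J-1)}$.

## 1. Introduction

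The losses used to train deep nets are usually unbounded, and their Lipschitz constants are too large to be useful. Adi et al. (2020) proposed to use average gradient-norms instead. For Gaussian inputs, their main theorem controls the PAC-Bayesian complexity term by an integral over $\alpha$ of the *tilted gradient-norm*

$$G(\alpha)=\frac{\mathbb E\big[\|\nabla_x\ell\|^2e^{-\alpha\ell}\big]}{\mathbb E\big[e^{-\alpha\ell}\big]}.$$

They point to two improvements. One is to replace the Gaussian by any log-concave distribution, which they state is possible. The other is to avoid the integral. They do this by keeping only $G(0)$, at the price of a factor $e^b$, where $b$ bounds the average loss.

In this work we find the limits of both improvements. We study all bounds that are weighted sums or integrals of tilted gradient-norms, and call the total weight the *factor* of the bound. Table 1 summarizes the results.

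| Inputs | Average loss | Values of $\alpha$ | Smallest factor |
|---|---|---|---|
| any $\mu$ | unrestricted | any | $\Theta(c_{LS}(\mu))$ |
| $\mu^{\otimes n}$ for all $n$ | unrestricted | any | exactly $c_{LS}(\mu)/2$ |
| Gaussian | unrestricted | finitely many | $\infty$ |
| Gaussian | $\le b$ | $0$ and $J\ge1$ others | $\Theta\big((b/\log b)^{1/(2^J-1)}\big)$ |
| Laplace | unrestricted | any | $\infty$ |
| Laplace | $\le b$ | any | $\Theta(b)$ |

*Table 1: Here $c_{LS}$ is the log-Sobolev constant, $b\ge e$, and all implied constants are universal.*

The first two rows are a converse to Herbst's argument. That argument integrates the log-Sobolev inequality and then bounds the gradient by its maximum. Its conclusion is known to be strictly weaker than its hypothesis. We show that only the last step loses anything: the intermediate inequality isolated by Adi et al. is equivalent to the log-Sobolev inequality.

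## 2. Related work

Gradient-norm bounds build on the PAC-Bayesian theorem of Alquier et al. (2016). Gat et al. (2022) improved the constant of Adi et al. from $2$ to $1/2$ and added a per-label balance condition. Their integral-free bound retains the factor $e^b$. Casado et al. (2024) obtain posterior-averaged bounds by assuming that $G(0)$ alone controls the moment generating function at all scales. These works give sufficient conditions. Ours are also necessary.

Converses to Herbst's argument have been studied for Lipschitz functions. Sub-Gaussian bounds for all Lipschitz functions are equivalent to the transport inequality $T_1$ (Bobkov and Götze, 1999). Their dimension-free version is equivalent to $T_2$ (Gozlan, 2009), which does not imply a log-Sobolev inequality (Cattiaux and Guillin, 2006). Concentration does imply a log-Sobolev inequality under curvature assumptions such as log-concavity (Wang, 1997; Bobkov, 1999; Milman, 2010), and a recent preprint announces a dimension-free version that tests only linear functions (OpenAI, 2026). Our converse needs no curvature assumption. There is also an elementary converse comparing the entropy and the moment generating function of a single random variable (van Handel, 2016, Chapter 3), in which gradients play no role.

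Several of our tools are borrowed. Recovering a sharp constant from large deviations in a product space is the strategy of Gozlan (2009). The thermodynamic form of Herbst's identity appears in Maurer (2012). Passing from capacities to entropy by slicing is Maz'ya's method; see Barthe and Roberto (2003). Doubly exponential grids like the one in Theorem 3 occur in batched bandits (Perchet et al., 2016). The new ingredients are test losses whose gradient-norms are controlled under all tilts at once.

## 3. Background

Let $L_D(w)$ be the risk of parameters $w$, and $L_S(w)$ their empirical risk on $m$ independent examples. Alquier et al. (2016) show that for any prior $p$, $\lambda>0$ and $\delta\in(0,1]$, with probability at least $1-\delta$, all posteriors $q$ satisfy

$$\mathbb E_{w\sim q}[L_D(w)-L_S(w)]\le\frac{C(\lambda,p)+KL(q\|p)+\log(1/\delta)}{\lambda},\tag{1}$$

where $C(\lambda,p)=\log\mathbb E_{w\sim p,\,S}\,e^{\lambda(L_D(w)-L_S(w))}$.

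We work with a single class-conditional distribution $\mu$ on $\mathbb R^d$, not a point mass, and return to labels in Section 5. A function is *smooth* if it is $C^\infty$, bounded, and has bounded gradient. Restricting to such losses only strengthens our lower bounds. For a smooth loss $\ell$ and $\alpha\ge0$, put

$$M(\alpha)=\mathbb E_\mu e^{-\alpha\ell},\qquad d\mu_\alpha=\frac{e^{-\alpha\ell}}{M(\alpha)}d\mu,\qquad \Psi(\ell)=\mathbb E_\mu\ell+\log M(1),$$

$$G(\alpha)=G_\ell(\alpha)=\mathbb E_{\mu_\alpha}\|\nabla\ell\|^2,\qquad H(\alpha)=KL(\mu_\alpha\|\mu).$$

Adding a constant to $\ell$ changes none of $\Psi,G,H$. Since $H=\alpha M'/M-\log M$, differentiation gives

$$H'(\alpha)=\alpha\operatorname{Var}_{\mu_\alpha}(\ell)\ge0,\qquad \Psi(\ell)=\int_0^1\frac{H(\alpha)}{\alpha^2}\,d\alpha.\tag{2}$$

Write $\operatorname{Ent}(F)=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$. The log-Sobolev constant $c=c_{LS}(\mu)\in(0,\infty]$ is the least $c$ such that $\operatorname{Ent}(e^f)\le\frac c2\mathbb E[\|\nabla f\|^2e^f]$ for all smooth $f$. It equals $1$ for the standard Gaussian, and $c_{LS}(\mu^{\otimes n})=c_{LS}(\mu)$ (Ledoux, 1999). When it is finite,

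$$H(\alpha)\le\tfrac c2\,\alpha^2G(\alpha).\tag{3}$$

**Definition 1.** A *rule* is a finite non-negative measure $\pi$ on $[0,\infty)$, and its *factor* is its total mass. It is *valid* for $\mu$ if every smooth $\ell$ satisfies

$$\Psi(\ell)\le\int G_\ell(\alpha)\,d\pi(\alpha).\tag{4}$$

Let $\ell_w$ be the loss of $w$ and $t=\lambda/m$. Independence gives $\mathbb E_Se^{\lambda(L_D(w)-L_S(w))}=e^{m\Psi(t\ell_w)}$, and $G_{t\ell}(\alpha)=t^2G_\ell(t\alpha)$. A valid rule therefore yields

$$C(\lambda,p)\le\log\mathbb E_{w\sim p}\exp\Big(\frac{\lambda^2}{m}\int G_{\ell_w}\Big(\frac{\alpha\lambda}{m}\Big)d\pi(\alpha)\Big).\tag{5}$$

Theorem 2 of Adi et al. is (5) with $\pi$ equal to twice Lebesgue measure on $[0,1]$. Their Corollary 2 uses a point mass of weight $2e^b$ at $0$, for $\lambda\le m$ and non-negative losses of mean at most $b$.

A violation of (4) refutes the resulting generalization bound itself, and not only its proof.

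**Lemma 1.** *Suppose a smooth $\ell$ violates (4), and substitute (5) into (1) with $\lambda=m$. For all large $m$, the resulting bound is false for inputs with law $\mu$ and some $\delta$. For any fixed $\delta$, it fails with probability tending to one for suitable problems with inputs of law $\mu^{\otimes N}$, $N=N(m)$.*

*Proof.* Let $A=\int G\,d\pi$ and choose $\epsilon>0$ with $A+\epsilon<\Psi(\ell)$. The gap $\Delta=\mathbb E\ell-\frac1m\sum_i\ell(x_i)$ is at most $B=\sup\ell-\inf\ell$. If $\mathbb P(\Delta>A+\epsilon+r)\le e^{-mr}$ for all $r\ge0$, integrating the tail gives

$$e^{m\Psi(\ell)}=\mathbb Ee^{m\Delta}\le e^{m(A+\epsilon)}(1+mB).$$

This is false for large $m$, so some $r$ has $\mathbb P(\Delta>A+\epsilon+r)>e^{-mr}$. That refutes the bound for a single hypothesis and $\delta=e^{-mr}$.

For fixed $\delta$, take $N=\lceil me^{mr}\rceil$ input blocks, let hypothesis $w$ apply $\ell$ to block $w$, and let $p$ be uniform. With probability at least $1-e^{-m}$, some $w$ has gap above $A+\epsilon+r$. For the posterior concentrated on that $w$, the bound is at most $A+r+\log(2m/\delta)/m$. ∎

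Some test losses below have the form $\varphi(g)$, where $g$ is $C^\infty$ with bounded gradient and $\varphi$ is bounded, Lipschitz and piecewise $C^1$. At kinks we use the right derivative of $\varphi$. One-sided mollification of $\varphi$ preserves its upper and lower bounds, and makes $\Psi$ and each $G(\alpha)$ converge boundedly. Hence (4) extends to these losses.

## 4. Valid gradient-norm bounds for smooth loss functions

Our main theorem describes all valid rules. For $s>0$ let

$$T_\pi(s)=\int_{[s,\infty)}\alpha^{-2}\,d\pi(\alpha).$$

**Theorem 1.** *A rule $\pi$ is valid for $\mu^{\otimes n}$ for every $n$ if and only if*

$$T_\pi(s)\ge\frac{c_{LS}(\mu)}2\Big(\frac1s-1\Big)\qquad\text{for all }0<s<1.\tag{6}$$

*For the standard Gaussian in any fixed dimension, $\pi$ is valid if and only if (6) holds with $c_{LS}=1$.*

The idea for necessity is to build a loss with a phase transition at $\alpha=s$. Below $s$, the tilted distribution sits where the loss is flat. Above $s$, it jumps to a near-extremizer of the log-Sobolev inequality and stays there.

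*Proof.* There are three steps: we prove sufficiency, construct the loss, and bound its tilted gradient-norms.

**Step 1: sufficiency.** Condition (6) forces $c=c_{LS}(\mu)<\infty$. By (2), Fubini's theorem, (6) and (3),

$$\Psi(\ell)=\int_0^1H'(s)\Big(\frac1s-1\Big)ds\le\frac2c\int_0^\infty H'(s)T_\pi(s)\,ds=\frac2c\int_{(0,\infty)}\frac{H(\alpha)}{\alpha^2}\,d\pi\le\int G\,d\pi.$$

**Step 2: the loss.** Fix $s\in(0,1)$ and a smooth $f$ with $\mathbb E_\mu e^f=1$ that is not almost surely constant. Put

$$d\nu=e^fd\mu,\qquad h=\mathbb E_\nu f>0,\qquad I=\mathbb E_\nu\|\nabla f\|^2,\qquad L=\sup\|\nabla f\|.$$

Since $h=\operatorname{Ent}(e^f)$, it suffices to prove

$$h\,(1/s-1)\le I\,T_\pi(s).\tag{7}$$

On the $n$-fold product define

$$F=\sum_{i=1}^nf(x_i),\qquad Q=\|\nabla F\|^2=\sum_{i=1}^n\|\nabla f(x_i)\|^2,\qquad Z=\frac{F-nh}{\sqrt n}.$$

Under $\nu^{\otimes n}$, the variable $Z$ converges in law to a non-degenerate normal. With $B=nh/s$, let

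$$\ell_n=\min\{B,\sqrt n\,e^{-Z}\},\qquad U=\{\sqrt n\,e^{-Z}\le B\}.$$

Then $\|\nabla\ell_n\|^2=e^{-2Z}Q\,\mathbf 1_U\le B^2L^2$. Since $\mathbb Ee^F=1$ under $\mu^{\otimes n}$, Markov's inequality gives

$$\mu^{\otimes n}(U)\le\exp\big(-nh+\sqrt n\log(B/\sqrt n)\big)=e^{-nh+o(n)}.\tag{8}$$

In particular $\mathbb E\ell_n=B(1-o(1))$. On $U$ we have the identity

$$e^{-\alpha\ell_n}\,d\mu^{\otimes n}=e^{-nh}\,e^{-\sqrt n\,\phi_\alpha(Z)}\,d\nu^{\otimes n},\qquad\phi_\alpha(z)=z+\alpha e^{-z}.\tag{9}$$

For any fixed bounded open interval, the event that $Z$ lies in it is contained in $U$ for large $n$, and its $\nu^{\otimes n}$-probability has a positive limit. Integrating (9) over $\{|Z|<1\}$ therefore gives $\log M(1)\ge-nh-O(\sqrt n)$. Thus

$$\Psi(\ell_n)\ge nh\,(1/s-1)-o(n).\tag{10}$$

**Step 3: the tilted gradient-norms.** Write $G_n=G_{\ell_n}$. From $M(\alpha)\ge e^{-\alpha B}$ and (8),

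$$G_n(\alpha)\le B^2L^2e^{\alpha B}\mu^{\otimes n}(U)\le e^{-nh(1-\alpha/s)+o(n)},\tag{11}$$

where the $o(n)$ does not depend on $\alpha$. So $G_n(\alpha)\to0$ for $0\le\alpha<s$.

Next fix any $\alpha>0$. Let $P_{n,\alpha}$ be the tilted distribution conditioned on $U$, so that $G_n(\alpha)\le\mathbb E_{P_{n,\alpha}}[e^{-2Z}Q]$. The function $\phi_\alpha$ is strictly convex and attains its minimum $\phi^*$ at $\log\alpha$. Given $\eta>0$, choose $\theta>0$ with $\phi_\alpha(z)\ge\phi^*+2\theta$ for all $z\le\log\alpha-\eta$. Restricting to a short interval around $\log\alpha$ shows that for some $\kappa>0$ and all large $n$,

$$\int_Ue^{-\sqrt n\,\phi_\alpha(Z)}\,d\nu^{\otimes n}\ge\kappa\,e^{-\sqrt n(\phi^*+\theta)}.$$

Consequently, by (9),

$$P_{n,\alpha}(Z\le\log\alpha-\eta)\le\kappa^{-1}e^{-\theta\sqrt n},$$

$$P_{n,\alpha}\big(Q>n(I+\eta)\big)\le\kappa^{-1}e^{\theta\sqrt n}\,\nu^{\otimes n}\big(Q>n(I+\eta)\big).$$

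The last probability is exponentially small in $n$ by Hoeffding's inequality. On $U$, both $e^{-2Z}$ and $Q$ are at most polynomial in $n$, so these two events contribute $o(1)$ to the expectations below. Letting $n\to\infty$ and then $\eta\to0$ gives

$$\limsup_n\frac{G_n(\alpha)}n\le\frac I{\alpha^2},\qquad\limsup_n\mathbb E_{P_{n,\alpha}}e^{-2Z}\le\frac1{\alpha^2}.\tag{12}$$

To integrate over $\alpha$ we need a uniform bound. For $\alpha\le s/2$ it is supplied by (11). For $\alpha\ge s/2$ we use $G_n(\alpha)/n\le L^2\,\mathbb E_{P_{n,\alpha}}e^{-2Z}$. On $U$ we have $e^{-2Z}=\ell_n^2/n$, so this expectation has derivative $-\operatorname{Cov}_{P_{n,\alpha}}(\ell_n^2,\ell_n)/n\le0$ in $\alpha$. It is thus at most its value at $s/2$, which is bounded by (12).

The reverse Fatou lemma now gives $\limsup_n\frac1n\int G_n\,d\pi\le I\,T_\pi(s)$. Together with (4) and (10), this proves (7).

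For the standard Gaussian $\gamma$ in a fixed dimension, repeat Steps 2 and 3 with $F=\sqrt n\,x_1-n/2$, using $\gamma$ in place of $\mu^{\otimes n}$ and $e^F\gamma$ in place of $\nu^{\otimes n}$. Take $h=1/2$ and $I=L=1$. Then $Q=n$ and $Z$ is exactly standard normal under $e^F\gamma$, so every estimate applies. ∎

**Corollary 1.** *In either setting of Theorem 1, suppose $c=c_{LS}<\infty$.*

1. *Every valid rule has factor at least $c/2$. Equality holds only for $c/2$ times Lebesgue measure on $[0,1]$.*
2. *Every valid rule gives positive mass to $(0,s)$ for all $s>0$. In particular, no finitely supported rule is valid.*
3. *The rule with weight $\frac c2\,2^{-j}$ at $2^{-j}$, for $j=0,1,\dots$, is valid and has factor $c$.*

*Proof.* By Fubini's theorem and (6), the factor is

$$\pi(\{0\})+\int_0^\infty2s\,T_\pi(s)\,ds\ge c\int_0^1(1-s)\,ds=\frac c2.$$

Equality forces $\pi(\{0\})=0$ and $T_\pi(s)=\frac c2(1/s-1)_+$, which determines $\pi$. If $\pi((0,s))=0$ for some $s$, then $T_\pi$ is bounded and (6) fails near $0$. For the dyadic rule, $T_\pi(s)=\frac c2(2^{j+1}-1)$ when $2^{-j-1}<s\le2^{-j}$, so (6) holds. ∎

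Thus the uniform weighting of Adi et al., with the constant of Gat et al., is the unique rule of smallest factor. Part 2 shows that the assumption of Casado et al. restricts the model class even when the inputs are Gaussian.

### 4.1 Non-Gaussian inputs

Theorem 1 uses products of arbitrarily many copies of $\mu$. We now show that a single copy already forces the log-Sobolev inequality, even if the bound may use the largest of all tilted gradient-norms.

**Theorem 2.** *Let $K(\mu)\in[0,\infty]$ be the least $K$ such that $\Psi(\ell)\le K\sup_{\alpha\ge0}G_\ell(\alpha)$ for all smooth $\ell$. There is a universal constant $C$ such that, for every $\mu$ in every dimension,*

$$2K(\mu)\le c_{LS}(\mu)\le C\,K(\mu).$$

*In particular, $\mu$ admits a valid rule if and only if it satisfies a log-Sobolev inequality.*

*Proof.* The first inequality follows from (2) and (3). For the second, assume $K=K(\mu)<\infty$. We prove a capacity estimate and then slice twice. The universal constant $C$ may change from line to line.

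**Step 1: a capacity estimate.** Let $u$ be smooth with values in $[0,1]$. Suppose that $\mu(u=0)\ge1/2$ and that $u=1$ on a set of measure $\epsilon>0$. We claim

$$\epsilon\log(1/\epsilon)\le55\,K\,\mathbb E\|\nabla u\|^2.\tag{13}$$

Put $N=\log(1/\epsilon)\ge\log2$, $R=\mathbb E\|\nabla u\|^2/\epsilon$ and $f=\log(1+u/\sqrt\epsilon)$. The loss $-f$ has

$$G(\alpha)=\frac{\mathbb E\big[\|\nabla u\|^2(1+u/\sqrt\epsilon)^{\alpha-2}\big]}{\epsilon\;\mathbb E(1+u/\sqrt\epsilon)^{\alpha}}.$$

For $0\le\alpha\le2$, the weight in the numerator is at most $1$ and the expectation in the denominator is at least $1$. For $\alpha\ge2$, that weight is at most $(1+1/\sqrt\epsilon)^{\alpha-2}$ and that expectation is at least $\epsilon(1+1/\sqrt\epsilon)^\alpha$. In both cases $G(\alpha)\le R$.

Applying the hypothesis to $-tf$ gives

$$\log\mathbb Ee^{t(f-\mathbb Ef)}\le KRt^2\qquad(t\ge0).\tag{14}$$

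Letting $t\to0$ yields $\operatorname{Var}f\le2KR$. Since $f$ vanishes with probability at least $1/2$, Cauchy–Schwarz gives $(\mathbb Ef)^2\le\frac12\mathbb Ef^2$. Hence $(\mathbb Ef)^2\le\operatorname{Var}f\le2KR$.

Also $f\ge N/2$ on a set of measure $e^{-N}$, so (14) implies $t(N/2-\mathbb Ef)-N\le KRt^2$. Optimizing over $t$,

$$N/2\le\sqrt{2KR}+2\sqrt{KRN}\le3.7\sqrt{KRN}.$$

This proves (13).

**Step 2: the Poincaré inequality.** Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$ and $|\chi'|\le2$. Let $g$ be smooth with median $0$. For $j\in\mathbb Z$, apply (13) to $u=\chi(g/2^j)$:

$$4^j\mu(g\ge2^{j+1})\le CK\,\mathbb E\big[\|\nabla g\|^2;\ 2^j<g<2^{j+1}\big].$$

We have $\mathbb Eg_+^2\le\sum_j4^{j+2}\mu(g\ge2^{j+1})$. Summing over $j$, and repeating for $-g$, gives $\operatorname{Var}g\le CK\,\mathbb E\|\nabla g\|^2$. By translation this holds for every smooth $g$.

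**Step 3: entropy.** Let $g$ be smooth with $\mathbb Eg^2=1$, and put $A_j=\{|g|\ge2^{j+1}\}$. For $j\ge1$, the function $\chi(|g|/2^j)$ vanishes with probability at least $3/4$, and $\mu(A_j)\le4^{-j-1}$. So (13) gives

$$(j+1)4^j\mu(A_j)\le CK\,\mathbb E\big[\|\nabla g\|^2;\ 2^j<|g|<2^{j+1}\big].$$

Therefore

$$\operatorname{Ent}(g^2)\le\log16+\sum_{j\ge1}4^{j+2}\log(4^{j+2})\,\mu(A_j)\le\log16+CK\,\mathbb E\|\nabla g\|^2.$$

The lemma of Rothaus (1985) states that $\operatorname{Ent}(g^2)\le\operatorname{Ent}((g-\mathbb Eg)^2)+2\operatorname{Var}g$. By homogeneity and Step 2, every smooth $g$ thus satisfies

$$\operatorname{Ent}(g^2)\le(2+\log16)\operatorname{Var}g+CK\,\mathbb E\|\nabla g\|^2\le CK\,\mathbb E\|\nabla g\|^2.$$

Taking $g=e^{f/2}$ for an arbitrary smooth $f$ completes the proof. ∎

The obstruction is not only heavy tails. The measure of Cattiaux and Guillin (2006) satisfies $T_2$, so all Lipschitz losses obey a dimension-free sub-Gaussian bound under its products. Yet by Theorem 2 it admits no valid rule, even on the line.

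We can now settle the extension to log-concave inputs. Let $c_P$ be the least constant with $\operatorname{Var}g\le c_P\mathbb E\|\nabla g\|^2$ for all smooth $g$. It is finite for every log-concave distribution (Bobkov, 1999).

**Corollary 2.** *Let $\mu$ be log-concave.*

1. *It admits a valid rule if and only if $\mathbb Ee^{\epsilon\|x\|^2}<\infty$ for some $\epsilon>0$. In particular, the Laplace distribution admits none.*
2. *Every smooth $\ell\ge0$ with $\mathbb E\ell\le b$ satisfies*
$$\Psi(\ell)\le\frac{c_P}2\int_0^1(2+\alpha b)\,G(\alpha)\,d\alpha.$$
3. *For the Laplace density $\frac12e^{-|x|}$, any rule satisfying (4) for all such losses has factor at least $(b-4)/8$.*

*Proof.* A log-concave distribution satisfies a log-Sobolev inequality exactly when the stated moment is finite for some $\epsilon$ (Wang, 1997; Bobkov, 1999). So part 1 follows from Theorem 2.

For part 2 we use the comparison of KL and Hellinger distances of Birgé and Massart (1998), in the form

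$$y^2\log y^2-y^2+1\le(2+\log_+y^2)(y-1)^2\qquad(y>0).$$

To verify it, note that the right side minus the left vanishes at $y=1$. Its derivative is $4(y-1-y\log y)\le0$ for $y\le1$, and $4(y-1-\log y)+2(y+1/y-2)\ge0$ for $y\ge1$.

Let $g=(e^{-\alpha\ell}/M(\alpha))^{1/2}$. Then $\mathbb Eg^2=1$, and $g^2\le e^{\alpha b}$ by Jensen's inequality. Also $\mathbb E(g-1)^2=2(1-\mathbb Eg)\le2\operatorname{Var}g$. Hence

$$H(\alpha)\le2(2+\alpha b)\operatorname{Var}g\le\frac{c_P}2(2+\alpha b)\,\alpha^2G(\alpha),$$

and (2) gives the claim.

For part 3, take $\ell=\min\{b,(b-2x)_+\}$. Then $\mathbb E\ell\ge b-1$ and $M(1)\ge\frac12e^{-b/2}$, so $\Psi(\ell)\ge b/2-2$. Meanwhile $G(\alpha)\le4$ for every $\alpha$. ∎

### 4.2 On-average bounded losses

Corollary 1 excludes finitely supported rules for unrestricted losses. A bound $b$ on the average loss makes them possible. The next theorem gives their optimal factor for every number of evaluations.

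**Theorem 3.** *Let $b\ge e$, let $J\ge1$ be an integer, and put $\rho=(b/\log b)^{1/(2^J-1)}$.*

1. *Suppose $c=c_{LS}(\mu)<\infty$, and let $\beta_i=2^{-i}\rho^{1-2^i}$. Every smooth $\ell\ge0$ with $\mathbb E\ell\le b$ satisfies*
$$\Psi(\ell)\le\frac c2\,G(0)+c\rho\sum_{i=0}^{J-1}2^{-i}G(\beta_i).$$
*The factor of this bound is at most $\frac52c\rho$.*
2. *Let $\mu=N(0,1)$ and $0=\alpha_0<\alpha_1<\dots<\alpha_J$. If $\Psi(\ell)\le K\max_jG(\alpha_j)$ for all smooth $\ell$ with values in $[0,b]$, then $K\ge10^{-7}\rho$.*

*Proof.* We prove the upper bound, then estimate a family of test losses, and finally place a test loss at each evaluation point.

**Step 1: the upper bound.** We have $1=\beta_0>\dots>\beta_J$, with $\beta_J\le(\log b)/b$ and $\beta_i^2/\beta_{i+1}=2^{1-i}\rho$. Since $H$ is non-decreasing, (3) gives

$$\int_{\beta_{i+1}}^{\beta_i}\frac{H(\alpha)}{\alpha^2}\,d\alpha\le\frac{H(\beta_i)}{\beta_{i+1}}\le c\rho\,2^{-i}G(\beta_i).$$

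As in Adi et al., non-negativity and Jensen's inequality give $G(\alpha)\le e^{\alpha b}G(0)$. So the integral over $[0,\beta_J]$ is at most $\frac c2G(0)\,e^{\beta_Jb}/b\le\frac c2G(0)$. Summing and using (2) proves part 1.

**Step 2: test losses.** For $a>0$ with $a^2\ge6\log b$, let

$$\ell(x)=b\min\{1,e^{-a(x-a)}\}.$$

By mollification, the hypothesis of part 2 applies to this loss. We claim

$$\Psi(\ell)\ge\frac b2-4a^2,\qquad G(\alpha)\le a^2b^2e^{\alpha b-a^2/2},\qquad G(\alpha)\le\frac{68\,a^2}{\min\{\alpha,1\}^2}.\tag{15}$$

For the first estimate, note that $\mathbb E\ell\ge b/2$ and that $\ell\le1$ on $[2a,2a+1]$. Since $a^2\ge6$,

$$\log M(1)\ge-1-\tfrac12\log(2\pi)-\tfrac12(2a+1)^2\ge-4a^2.$$

The second estimate follows from $|\ell'|=a\ell\,\mathbf 1_{x\ge a}$, $\mu(x\ge a)\le e^{-a^2/2}$ and $M(\alpha)\ge e^{-\alpha b}$.

For the third, use $G(\alpha)\le a^2\,\mathbb E_{\mu_\alpha}[\ell^2\mid x>a]$. This conditional expectation is non-increasing in $\alpha$ and at most $b^2$, so it suffices to treat $1/b\le\alpha\le1$. Under $\mu(\cdot\mid x>a)$, the value $y=\ell(x)$ has density on $(0,b)$ proportional to

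$$v(y)=\exp\big(-\log^2(b/y)/(2a^2)\big).$$

The function $v$ is increasing. The ratio $v(y)/y$ is non-increasing on $[1/2,b]$, because $\log(2b)\le a^2$. Hence $v(y)\le(1+\alpha y)\,v(1/\alpha)$ on $(0,b)$, and $v(y)\ge\frac12v(1/\alpha)$ on $[\frac1{2\alpha},\frac1\alpha]$. It follows that

$$\mathbb E_{\mu_\alpha}[(\alpha\ell)^2\mid x>a]\le\frac{\int_0^\infty t^2(1+t)e^{-t}dt}{\frac12\int_{1/2}^1e^{-t}dt}\le68.$$

**Step 3: the lower bound.** Apply the hypothesis to $\epsilon(g-\inf g)$, with $g$ smooth, and let $\epsilon\to0$. This gives $\operatorname{Var}g\le2K\,\mathbb E(g')^2$, and approximating $g(x)=x$ shows $K\ge1/2$. We may also assume $K\le b$, since $\rho\le b$. Define

$$\tau_j=\max\big\{\min\{\alpha_j,1\},\ (\log b)/b\big\}.$$

We claim

$$\tau_{j+1}^2\le1216\,K\tau_j\quad(0\le j<J),\qquad\tau_J\ge1/80.\tag{16}$$

The assertion for index $j$ is immediate if $\alpha_j\ge1$. Otherwise use the test loss with $a^2=2\alpha_jb+6\log b\le8b\tau_j$. By (15), $G(\alpha_i)\le a^2/b$ for all $i\le j$.

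If $j<J$, put $t=\min\{\alpha_{j+1},1\}$. Then $G(\alpha_i)\le68a^2/t^2$ for every $i$, so

$$\frac b2\le4a^2+\frac{68Ka^2}{t^2}\le\frac{76Ka^2}{t^2}\le\frac{608\,Kb\,\tau_j}{t^2}.$$

Thus $t^2\le1216K\tau_j$. Since also $((\log b)/b)^2\le\tau_j$, the first claim in (16) follows. If $j=J$, then $b/2\le4a^2+Ka^2/b\le40b\tau_J$, which is the second claim.

Raise the $j$-th inequality in (16) to the power $2^j$ and multiply. The product telescopes to

$$\tau_J^{2^J}/\tau_0\le(1216K)^{2^J-1}.$$

As $\tau_0=(\log b)/b$, $\tau_J\le1$ and $2^J/(2^J-1)\le2$, we get $1216K\ge\rho\,\tau_J^2\ge\rho/6400$. ∎

Substituting part 1 into (5) gives an integral-free bound on $C(\lambda,p)$ for all $\lambda\le m$. One tilted evaluation replaces the factor $e^b$ by order $b/\log b$. Two evaluations give its cube root, and three give its seventh root. A constant factor is achieved with $\log_2\log b+O(1)$ evaluations, and this many are needed.

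These statements concern the factor in front of the gradient-norms. The tilted norms can themselves exceed $G(0)$, so the gain for a particular network depends on their size.

## 5. Labels and the NLL loss

Some condition on the labels is unavoidable. A non-constant loss that depends only on the label has zero input gradient and a positive complexity term. Gat et al. assume *balance*: $M(\alpha)$ is the same function of $\alpha$ in every class. Then $\Psi$ and the average loss are the same in every class, and $G$ is the class average of the per-class tilted norms. Any of our rules that holds for each class-conditional distribution therefore holds for the labeled distribution.

The Gaussian counterexamples can be realized as balanced negative log-likelihood (NLL) losses. Let $\ell$ be a smooth counterexample, shifted slightly so that $\inf\ell>0$. For the losses in Theorem 3, a small enough shift keeps the mean below $b$. Let $y\in\{\pm1\}$ be uniform and independent of $x$, and add an input coordinate $x_0\sim N(y\theta,1)$. Choose a smooth $\zeta:\mathbb R\to[0,1]$ with $\zeta(t)+\zeta(-t)=1$ and $\zeta=1$ on $[1,\infty)$. Define the classifier

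$$P(y\mid x_0,x)=\zeta(yx_0)\,e^{-\ell(x)}+\zeta(-yx_0)\big(1-e^{-\ell(x)}\big).$$

Its NLL loss is smooth, is balanced by symmetry, and equals $\ell(x)$ whenever $yx_0>1$. As $\theta\to\infty$, its mean, its $\Psi$ and each of its tilted gradient-norms converge boundedly to those of $\ell$. Every strict violation therefore persists for large $\theta$.

## 6. Discussion and Future Work

The integral bound of Adi et al. holds, up to its constant, for exactly those distributions that satisfy a log-Sobolev inequality. For Gaussian inputs, and for product families, its uniform weighting is the unique one of smallest factor. When the average loss is at most $b$, Laplace inputs cost a factor of order $b$. For Gaussian inputs, the integral can be replaced at constant cost by about $\log_2\log b$ evaluations.

Two questions remain open. We have not determined the best constant in Theorem 2. Our lower bounds also range over all smooth losses, so better rules may exist for a fixed architecture with bounded weights.
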